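# Short Proofs of Two Communication Lower Bounds for Efficient Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the main lower bound of Nisan and Segal (2002) and of its companion for approximation. The first says that, with normalized valuations, an efficient protocol must tell apart all states in which every outcome yields the same surplus. This bounds the number of messages and, under the usual regularity conditions, their dimension. We prove it by observing that such a state is the greatest state accepting its message, once values are measured relative to the chosen outcome. The second, due to Nisan, concerns $L$ items and $N$ agents with unrestricted monotone valuations. Guaranteeing a share $1/c>1/N$ of the maximum surplus takes a number of bits exponential in $L/c^2$, up to a factor of order $c$. We replace the probabilistic construction in its standard proof with a one-sentence rule for assigning items, and count messages directly.

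## 1 Introduction

A bidder in a combinatorial auction may have a separate value for every bundle of items. Nisan and Segal (2002), henceforth NS, showed that no auction design can avoid the resulting burden of communication. Their main result (NS, Proposition 1) applies to any problem of maximizing the sum of normalized valuations. Call a state a *tie* if all outcomes yield the same total surplus. Then an efficient protocol needs a message space as large as the set of ties, in cardinality and, for regular protocols, in dimension. For auctions with unrestricted valuations, this makes exact efficiency exponentially costly. A companion result (NS, Theorem 1, quoted without proof from Nisan (2002)) says that, for a given number of agents, it is exponentially costly even to improve on the guarantee obtained by selling everything as one bundle. We prove both results from the definitions.

Two proofs of the exact bound are closest to ours. NS take two ties sharing a message, exchange an agent's valuation between them in both directions, and compare the maximizers in the two resulting states. The journal version (Nisan and Segal 2006) shows that every message of an efficient protocol reveals supporting prices, and then that at a tie these prices must equal the valuations. Our proof is a reduction of this second argument to a single inequality. It substitutes one valuation into one tie, and needs neither the existence nor the uniqueness of supporting prices. The earlier proofs were already short, so the gain here is modest, and the underlying idea belongs to Nisan and Segal.

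The gain is larger for approximation. The standard proof, of which Roughgarden (2016) gives a streamlined account, has three parts:

1. a counting bound for a multiparty disjointness problem, attributed to Radhakrishnan and Srinivasan;
2. a probabilistic lemma producing exponentially many partitions of the items with a pairwise intersection property;
3. a reduction from the disjointness problem to the auction.

Recent work still obtains the partitions by random sampling (Qiu, Weinberg, and Zhang 2025, Section 6.1). We keep the counting idea and the form of the hard valuations, but apply the count to the auction itself. The probabilistic lemma disappears altogether. We name the items $(i,j,r)$, and let a set $x$ give item $(i,j,r)$ to agent $i$ if $r\in x$ and to agent $j$ otherwise. The intersection property can then be read off the name of an item, and the bound is no weaker.

Such families of partitions are studied in combinatorics under the heading of qualitative independence. Gargano, Körner, and Vaccaro (1993) determine their optimal growth rate by much deeper methods, and devoting a separate block of coordinates to each pair is a familiar device there. Items contested by just two bidders also appear in the reduction of Lehmann, O'Callaghan, and Shoham (2002) and in Qiu and Weinberg (2024). We therefore claim no new combinatorial principle. Our point is that this elementary device suffices for the full theorem, a use of it that we have not seen.

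Sections 2 and 3 give the model. Section 4 proves the exact bound, and Section 5 applies it to auctions. Section 6 proves the bound for approximation and is independent of Sections 4 and 5.

## 2 Setup

There are $N$ agents and a set $K$ of outcomes, possibly infinite. Agent $i$ privately knows his valuation $v^i\in V^i\subset\mathbb R^K$, also called his type. A *state* is a profile $v\in V=V^1\times\dots\times V^N$. The *surplus* of outcome $k$ is $\sum_i v^i_k$, and an outcome is *efficient* if it maximizes the surplus. We write $S(v)$ for this maximum. The set of *ties* is

$$\mathfrak F=\Big\{v\in V:\ \sum_i v^i_k\ \text{ does not depend on }k\Big\}.$$

The class $V^i$ is *normalized* if no two distinct members of it differ by a constant vector.

In the *combinatorial allocation problem*, an outcome assigns each of $L$ items to an agent. (We also write $L$ for the set of items.) Agent $i$ values an outcome at $u^i(T)$, where $T$ is the bundle he receives. The class $U$ of *unrestricted valuations* consists of all nondecreasing $u:2^L\to[0,1]$ with $u(\emptyset)=0$. In the *discrete case with precision $R$*, the values must also be multiples of $1/R$, where $R$ is a positive integer. For $N\ge2$ these classes are normalized, since an agent values at zero any outcome that gives him nothing.

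## 3 The Communication Problem

**Definition 1** *A* protocol *consists of a message space $M$, an outcome function $h:M\to K$, and sets $\mu^i(v^i)\subset M$ of messages* accepted *by each type of each agent. A state $v$ accepts the messages in $\mu(v)=\bigcap_i\mu^i(v^i)$, and this set must be nonempty. The protocol is* efficient *if $h(m)$ is efficient in state $v$ whenever $m\in\mu(v)$.*

This is the nondeterministic model. It includes deterministic protocols with any number of rounds, whose messages are their complete transcripts.

Discrete communication is measured by $\log_2|M|$, the number of bits. For continuous communication we use the conventions of NS. A protocol is *regular* if $M$ is a Hausdorff space and every state has an open neighborhood on which $\mu$ has a continuous selection. For a topological space $A$, "$\dim A\ge d$" means that $\mathbb R^d$ embeds homeomorphically in $A$. Accordingly, "$\dim M\ge\dim\mathfrak F$" means that every Euclidean space that embeds in $\mathfrak F$ also embeds in $M$.

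## 4 The Lower Bound for Exact Efficiency

Suppose that two agents both value a single object at $a$, and accept a message awarding it to agent 1. Then $a$ is the lowest value at which agent 1 accepts that message, since with a lower value he would receive the object inefficiently. So $a$ can be recovered from the message. The general proof is the same.

**Theorem 1** (NS, Proposition 1) *Suppose that every $V^i$ is normalized. In an efficient protocol, each message is accepted by at most one tie. Hence $\log_2|M|\ge\log_2|\mathfrak F|$, and if the protocol is regular, $\dim M\ge\dim\mathfrak F$.*

**Proof.** Fix a message $m$. Measure each valuation $w$ relative to the outcome $h(m)$, by putting $\bar w_k=w_k-w_{h(m)}$. Let $v$ be a tie accepting $m$, and let $w$ be any type of agent $i$ accepting $m$. The state $(w,v^{-i})$ accepts $m$, so $h(m)$ is efficient in it. Thus, coordinate by coordinate,

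$$\bar w+\sum_{j\ne i}\bar v^j\ \le\ 0\ =\ \bar v^i+\sum_{j\ne i}\bar v^j ,$$

where the equality holds because $v$ is a tie. So $\bar v^i$ is the greatest element of $\{\bar w: w\in V^i \text{ accepts } m\}$. Therefore $m$ determines $\bar v^i$ and, by normalization, $v^i$, for every $i$. Since each tie accepts some message, $|M|\ge|\mathfrak F|$.

For the dimension, let $e:\mathbb R^d\to\mathfrak F$ be an embedding, and let $\sigma$ be a continuous selection from $\mu$ near $e(0)$. On a small closed ball around $0$, the map $\sigma\circ e$ is continuous, and it is injective by the first part. It is thus an embedding, because the ball is compact and $M$ is Hausdorff. The interior of the ball is homeomorphic to $\mathbb R^d$. ■

The first paragraph tells us how to decode a tie: for each agent and each outcome, take the highest relative value among the types that accept the message. The second is the standard compactness argument, for which NS cite Sato (1981).

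## 5 Application to Combinatorial Allocation

For completeness we deduce the exponential bound, using the dual valuations of NS.

**Corollary 1** (NS, Corollary 1) *Let $N\ge2$ and $L\ge1$, and let valuations be unrestricted. In the continuous case, every regular efficient protocol has $\dim M\ge2^L-1$. In the discrete case with precision $R$, every efficient protocol has*

$$\log_2|M|\ \ge\ \binom{L}{\lceil L/2\rceil}\log_2(R+1).$$

**Proof.** We may assume $N=2$. Otherwise, fix the other agents' valuations at zero, let agent 1 also reject any message they reject, and pass their items to him. This preserves efficiency, regularity, and $M$.

For $u\in U$, the function $u^*(T)=u(L)-u(L\setminus T)$ also lies in $U$. Every allocation has surplus $u(L)$ in state $(u,u^*)$, so $u\mapsto(u,u^*)$ embeds $U$ in $\mathfrak F$. In the continuous case, $U$ contains a neighborhood in $\mathbb R^{2^L-1}$ of the valuation $u(T)=|T|/(L+1)$. In the discrete case, we may give any of the $R+1$ values to each bundle of size $\lceil L/2\rceil$, while giving value 0 to smaller bundles and 1 to larger ones. Now apply Theorem 1. ■

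## 6 Approximation

### 6.1 Serving more than one agent

We now need only valuations with values in $\{0,1\}$, so the results hold in the continuous case and in the discrete case with any precision. Say that an allocation *serves* an agent if he values his bundle at 1. The next theorem shows that it is hard to serve even two agents whenever $n$ can be served.

**Theorem 2** *Consider the combinatorial allocation problem with unrestricted valuations. Let $2\le n\le N$ and $s=\lfloor L/(n(n-1))\rfloor$. Suppose that in every state with $S(v)=n$, each accepted message yields surplus greater than 1. Then*

$$\log_2|M|\ \ge\ \frac{2^s}{n}-\log_2 n .$$

**Proof.** The claim is trivial if $s=0$, so let $s\ge1$. Give the zero valuation to all agents but the first $n$. Name $n(n-1)s$ of the items by the triples $(i,j,r)$, where $i\ne j$ are among these $n$ agents and $1\le r\le s$. The remaining items play no role.

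*The bundles.* Let $X$ be the collection of all $t=2^s$ subsets of $\{1,\dots,s\}$. Each $x\in X$ defines an allocation:

$$\text{item }(i,j,r)\text{ goes to agent } i \text{ if } r\in x, \text{ and to agent } j \text{ otherwise.}$$

Let $B_i(x)$ be the set of triples that agent $i$ receives. It is nonempty, since it contains $(i,j,1)$ or $(j,i,1)$ for each $j\ne i$. If $i\ne j$ and $x\ne y$, then $B_i(x)$ meets $B_j(y)$. Indeed, by symmetry we may pick $r\in x\setminus y$, and both bundles contain $(i,j,r)$.

*The states.* Each of the $n^t$ functions $f:X\to\{1,\dots,n\}$ defines a state $v_f$. In it, agent $i$ values a bundle at 1 if it contains some $B_i(x)$ with $f(x)=i$, and at 0 otherwise. Bundles sought by different agents come from different members of $X$, and so they meet. Hence no allocation serves two agents in $v_f$. Consequently every $f$ belongs to one of the $n|M|$ sets

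$$G(m,j)=\{f:\ v_f\text{ accepts }m,\text{ and in }v_f\text{ the allocation }h(m)\text{ serves nobody other than }j\},$$

where $m\in M$ and $1\le j\le n$.

*The count.* Fix $G=G(m,j)$ and $x\in X$. Suppose that for every $i\le n$ some $f_i\in G$ has $f_i(x)=i$, and give each agent $i$ his valuation from $v_{f_i}$. The resulting state accepts $m$. In it, allocation $x$ serves all $n$ agents, while $h(m)$ serves nobody other than $j$. This contradicts the hypothesis.

So, for every $x$, the value $f(x)$ takes at most $n-1$ possibilities as $f$ ranges over $G$. It follows that $|G|\le(n-1)^t$, and therefore

$$n\,|M|\,(n-1)^t\ \ge\ n^t .$$

Take logarithms and use $\log_2\frac{n}{n-1}\ge\frac1n$. ■

The explicit bundles cost nothing in strength. The usual union bound over random partitions requires about $n^2t^2e^{-L/n^2}<1$, which allows $t\approx e^{L/(2n^2)}/n$. Ours gives $t=2^s\ge2^{L/n^2-1}\ge e^{L/(2n^2)}/n$.

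### 6.2 Approximation factors

A protocol has *relative* approximation factor $c\ge1$ if every accepted message yields surplus at least $S(v)/c$. This is the notion in Nisan (2002). NS also use an *absolute* factor $c$, which requires surplus at least $S(v)-(1-1/c)N$. Giving all items to the agent who values them most achieves factor $N$ in both senses.

**Corollary 2** (NS, Theorem 1) *Let valuations be unrestricted and $1\le c<N$. A protocol with relative factor $c$ satisfies*

$$\log_2|M|\ \ge\ \frac{2^{\lfloor L/(2c^2)\rfloor}}{c+1}-\log_2(c+1).$$

*A protocol with absolute factor $c$ satisfies*

$$\log_2|M|\ \ge\ \frac{2^{\lfloor L/N^2\rfloor}}{N}-\log_2N .$$

**Proof.** For the relative factor, apply Theorem 2 with $n=\lfloor c\rfloor+1\le N$. The hypothesis holds because $n/c>1$. Also $n\le c+1$ and $n(n-1)\le2c^2$. For the absolute factor, apply it with $n=N$. When $S(v)=N$, the guaranteed surplus is $N/c>1$. ■

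Under either definition, then, improving on the bundled auction for a given $N$ takes exponential communication in $L$. The dependence on $N$ in the second bound cannot be removed. At most $L$ agents can receive items, so $S(v)\le L$, and the absolute requirement is vacuous once $(1-1/c)N\ge L$.

## 7 Conclusion

Both proofs fix a message and ask how high a value each agent can place on an alternative outcome while still accepting it. Under exact efficiency, a tie attains all these highest relative values, so the message identifies it. Under approximate efficiency, they cannot all be high at the same alternative, so the message covers only a small share of the hard states.

The bounds of NS for submodular and homogeneous valuations follow from Theorem 1 by their own calculations, to which we add nothing. Their average-case bounds rest on randomized and distributional lower bounds for disjointness, and are not reproved here.
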